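# Polynomial-Size Parity Codes for Symmetric Learning Rules under Arbitrary Stragglers and Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coded federated learning, clients encode their data privately and a server learns from the sum of the encodings. We ask how large this parity must be if it is to support an arbitrary learning rule and leak as little as possible. The clients hold $m$ records over an alphabet of size $d$. An owner holds a private rule that maps the histogram of the records to a $b$-bit model. The server receives one securely aggregated sum.

We construct a code, without shared keys or computational assumptions, in which every partial sum reveals, up to statistical error $\epsilon$, only the outputs obtainable by filling in the missing inputs. No correct code can hide these outputs. If the owner colludes with the server, they amount to the histogram of the honest records. For fixed $d$, the code has size $m^d b\cdot\mathrm{polylog}(m/\epsilon)$. We prove that $\Omega(m^db)$ bits are necessary when each client holds one record and $\epsilon\le1/10$.

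With a trusted dealer, we also obtain perfectly secure, fully robust non-interactive multiparty computation of every symmetric function over a fixed alphabet with polynomial communication. The best earlier bound known to us, even for $n$ Boolean inputs, is $n^{O(\log n)}$.

## I. Introduction

A federated learning server cannot count on hearing from every client, and the clients cannot count on each other's discretion. CodedFedL [1] addresses the first difficulty with a one-time upload. Each client multiplies its data by a private random matrix, and the server adds the results to form a global parity dataset. That method is specific to least squares, and its privacy bound treats each upload separately. The authors of [1] ask what privacy is gained if secure aggregation [2] shows the server only the sum. They also ask for codes for other workloads.

We study these questions together, for rules that ignore the order of the records. There is a natural privacy target. Anyone who holds a partial sum can encode inputs for the missing parties and run the decoder. A partial sum therefore reveals the *residual function*, which lists the output for every completion of the inputs. An ideal code reveals nothing more, whether the missing parties are stragglers or are colluders who subtract their own encodings.

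Meeting this target efficiently is difficult. A coalition must be able to add records to the honest data, yet be unable to remove any. The obvious way to enforce this is to count the honest records of each type, and these counts are what we need to hide. To our knowledge, no unconditionally secure solution of polynomial size was known, even with binary records and trusted correlated keys.

**SymParity Overview:** Our scheme, SymParity, and its analysis have the following parts.

- *Encoding for all symmetric rules.* The size is polynomial in the length of the rule's table and in $\log(1/\epsilon)$. Clients use only private randomness and do not need to know the rule.
- *Hiding the counts.* A record adds one unit of noise to the parity slots of its own letter and erases other slots with a small probability. The owner starts each slot at a geometrically distributed distance from saturation. Memorylessness makes the two effects indistinguishable.
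- *Converse.* With one record per client and error at most $1/10$, every code for private rules is at least $m/(25d)$ times as long as the rule's table. For fixed $d$, this matches our construction up to logarithmic factors.
- *Perfect security.* With keys from a trusted dealer, a variant based on bivariate polynomials has no decoding error and no leakage beyond the residual function.

**Related Works:** Schlegel et al. [3] combine straggler resilience with secure aggregation for linear regression. Our privacy notion is that of *robust additive randomized encodings*, due to Halevi, Ishai, Kushilevitz and Rabin [4]. The general robust constructions in [4], [5] rely on obfuscation. Bitansky, Erabelli, Garg and Ishai [6] give statistically secure additive encodings for all functions, with privacy for the full sum.

Beimel et al. [7] introduced non-interactive multiparty computation (NIMPC), in which a dealer distributes correlated keys. Their protocol for general symmetric functions is polynomial for a constant number of colluders, which left open efficient protocols secure against all coalitions. Benhamouda, Krawczyk and Rabin [8] reduced the cost of full robustness to $n^{O(\log n)}$. Eriguchi et al. [9] obtained further improvements for smaller coalitions. Theorem 3 gives a polynomial bound for all coalitions.

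Several of our ingredients come from earlier work:

- Randomly shifted tables appear in [10].
- Capping a count by summing random rank-one matrices is the capped-sum idea of [4].
- Hiding a linear system by mixing its equations appears in [8], [11].
- Our converse adapts the chain argument for multi-secret sharing [12], using an entropy inequality for sums [13].

The new steps are the two count-hiding mechanisms, their use to expose a table from a hidden origin, and the matching size bound.

Table I collects the notation. Section II defines the problem and Section III presents the scheme. Section IV states the size bounds, and Section V treats correlated keys. Section VI concludes. Proofs are in the appendices.

**Table I: Main notations**

| Symbol | Meaning |
|---|---|
| $n$, $m$ | numbers of clients and of records, $m\ge2$ |
| $d$, $b$ | alphabet size, $d\ge2$, and model length in bits |
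| $\Delta(t)$ | nonnegative integer vectors of length $d$ with sum $t$ |
| $N$ | number of histograms in $\Delta(m)$, equal to $\binom{m+d-1}{d-1}$ |
| $W$ | $\min\{(m+1)^{d-2},\,2N^2\}$ |
| $\Lambda$ | $\log_2(dm/\epsilon)$ |

## II. Problem Setup and Security Model

### A. One-Shot Federated Learning

Client $j\in[n]$ holds $\ell_j$ records, each a letter in $[d]$, such as a quantized feature-label pair. The numbers $\ell_j$ are public and sum to $m$. Let $x_j\in\Delta(\ell_j)$ be the client's histogram. Party $0$, the *owner*, holds an arbitrary rule
$$f:\Delta(m)\to\mathbb F_2^b,$$
whose table has $Nb$ bits. The server is to obtain $f(x_1+\dots+x_n)$.

A *parity code* consists of a finite abelian group $\mathbb A$, randomized encoders $E_0(f),E_1(x_1),\dots,E_n(x_n)$ with values in $\mathbb A$, and a decoder. The encoders use independent private randomness. An ideal secure aggregation step delivers their sum to the server. The *size* of the code is $\log_2|\mathbb A|$.

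### B. Straggler and Collusion Model

Let $\mathcal H\subseteq\{0,\dots,n\}$ be the set of parties that contribute to the sum and do not collude with the server. After removing its own contributions, the coalition holds
$$S_{\mathcal H}=\sum_{j\in\mathcal H}E_j .$$
Write $h=\sum_{j\in\mathcal H\setminus\{0\}}x_j$, and let $t$ be the number of records in $h$. The *residual* is

- the function $v\mapsto f(h+v)$ on $\Delta(m-t)$, if $0\in\mathcal H$;
- the histogram $h$, if $0\notin\mathcal H$.

In both cases, knowing the residual is equivalent to knowing the output as a function of the inputs outside $\mathcal H$.

**Definition.** A parity code is *$\epsilon$-secure* if the following hold for all inputs.

1. From the full sum, the decoder returns $f(\sum_jx_j)$ with probability at least $1-\epsilon$.
2. For every $\mathcal H$, the law of $S_{\mathcal H}$ is within total variation distance $\epsilon$ of a law that depends only on $\mathcal H$ and the residual.

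For example, take five binary records, and let $f$ have values $0,1,1,0,1,0$ when the number of ones is $0,\dots,5$. Suppose that $\mathcal H$ contains the owner and four records. Then the sum must not distinguish zero ones from three, or two from four.

*Remark 1.* To train despite stragglers, reserve one letter as a blank and let $f$ ignore blanks. The server encodes blank records for the missing clients, which requires no secret. The privacy guarantee concerns a single released aggregate.

*Remark 2.* If the rule is public, any one party can act as the owner. Hiding more than the honest histogram then requires that this party does not collude.

## III. Proposed SymParity Scheme

The owner splits each table entry $f(u)$ into $d$ shares and stores the $a$-th share in an array indexed by $(a,u_a)$. A partial sum exposes only arrays $(a,i)$ with $i\ge h_a$, and it labels them by $i-h_a$. Thus $f(u)$ can be reconstructed only if $u\ge h$ coordinatewise, and its position is visible only relative to $h$.

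### A. Sharing the Rule

For each $a\in[d]$, fix a homomorphism $\lambda_a$ from $\mathbb Z^d$ to a finite abelian group $\Gamma$. We require $\lambda_a$ to be injective on every slice $\{u\in\Delta(m):u_a=i\}$. One of the following two choices has $|\Gamma|\le W$.

- Delete coordinate $a$ and one other coordinate, and reduce the rest modulo $m+1$.
- Use a linear form modulo a prime in $(N^2,2N^2]$. The prime exceeds $m$, so a union bound shows that a random form is injective on $\Delta(m)$ with probability above $1/2$.

These maps are a fixed public part of the code.

The owner draws independent uniform shifts $\rho_1,\dots,\rho_d\in\Gamma$. It then draws arrays $K_{a,i}:\Gamma\to\mathbb F_2^b$, for $a\in[d]$ and $i\ge0$, uniformly subject to
$$\sum_{a=1}^dK_{a,u_a}[\lambda_a(u)+\rho_a]=f(u),\qquad u\in\Delta(m).\tag{1}$$
By injectivity, different equations involve disjoint cells. Each array has $k=|\Gamma|b$ bits. Only finitely many arrays are ever sampled, and the others serve the analysis.

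For $h\in\Delta(t)$ with $t\le m$, define the *shifted table* $\mathcal K(h)$ to consist of
$$c_a=\lambda_a(h)+\rho_a,\qquad K'_{a,i}=K_{a,h_a+i},\qquad a\in[d],\ i\ge0 .$$

**Lemma 1.** The law of $\mathcal K(h)$ depends only on $t$ and the function $v\mapsto f(h+v)$ on $\Delta(m-t)$. If $t=m$, then $f(h)=\sum_aK'_{a,0}[c_a]$.

The proof is in Appendix A.

### B. Threshold Parity

We next need a slot that preserves a payload under $\tau$ units of noise and destroys it under $\tau+1$ units. A unit of noise is called a *token*. We write $Z_i$ for a fresh sum of $i$ independent tokens.

**Lemma 2.** Let $\tau,k\ge1$ and $0<\delta\le1/2$. There are a binary vector space $\mathbb B$, a map $\iota:\mathbb F_2^k\to\mathbb B$, a token distribution on $\mathbb B$, and a decoder such that, for every $y\in\mathbb F_2^k$:

1. On $\iota(y)+Z_\tau$, the decoder returns $y$ with probability at least $1-\delta$.
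2. On $\iota(y)+Z_i$ with $i<\tau$, it returns $\bot$.
3. On a uniform input, it returns $\bot$ with probability at least $1-\delta$.
4. $Z_{\tau+1}$ is within distance $\delta$ of uniform.

One can achieve either

- (a) $\dim\mathbb B=O(\tau(k+\tau\log(1/\delta)))$, with polynomial-time algorithms; or
- (b) $\dim\mathbb B=O(\tau(k+\log(\tau/\delta)))$.

The proof is in Appendix B. In version (a), a token is a random rank-one matrix. A client's tokens then sum to a product $G_jV_j$, which is the encoding operation of [1] over a finite field, applied to random feature rows.

### C. Distributed Encoding

Set
$$p=\frac1{m+1},\qquad \beta=1-p,\qquad R=\Big\lceil e(m+1)\ln\frac{2d}{\epsilon}\Big\rceil,$$
$$\delta=\frac{\epsilon}{6dR},\qquad \tau=\Big\lceil(m+1)\ln\frac1\delta\Big\rceil .$$
Then $\tau\ge m$, $\beta^m\ge1/e$ and $\beta^{\tau+1}\le\delta$. We use the group $\mathbb A=\Gamma^d\times\mathbb B^{dR}$, viewed as a header followed by $R$ slots for each letter.

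**Owner.** The header is $(\rho_1,\dots,\rho_d)$. Independently for each slot of letter $a$, the owner draws $J$ with
$$\Pr(J=i)=p\beta^i,\qquad i\ge0.\tag{2}$$
If $J\le\tau$, it writes $\iota(K_{a,J})+Z_{\tau-J}$ in the slot. Otherwise it writes a uniform element.

**Clients.** Each client encodes its records independently and adds the results. A record with letter $x$ is encoded as follows, where $\mathbf e_x$ denotes the unit vector.

1. Its header is $(\lambda_a(\mathbf e_x))_{a\in[d]}$.
2. In each slot of letter $x$, it writes a fresh token.
3. Independently in each other slot, it writes a uniform element with probability $p$, and zero otherwise. We call the first outcome an *erasure*.

### D. Decoding

The header of the full sum is $(c_1,\dots,c_d)$. For each letter $a$, the server runs the decoder of Lemma 2 on the $R$ slots. It takes the first answer other than $\bot$ as $K'_{a,0}$. It outputs $\sum_aK'_{a,0}[c_a]$, and fails if some letter gives no answer.

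## IV. Analyzing the Parity Size

**Theorem 1 (Achievability).** For all $d,m\ge2$, $b\ge1$, $0<\epsilon\le1/2$, and every division of the records among clients, SymParity is $\epsilon$-secure. With Lemma 2(b), its size is
$$O\big(dm^2\Lambda^2(Wb+\Lambda)\big).$$
With Lemma 2(a), its size is
$$O\big(dm^2\Lambda^2(Wb+m\Lambda^2)\big),$$
and encoding and decoding take time polynomial in $N$, $b$ and $\log(1/\epsilon)$. The implied constants are absolute.

The proof is in Appendix C, and its main identity is short. A slot of letter $a$ survives when $J\ge h_a$ and none of the other $t-h_a$ honest records erases it. This has probability
$$\beta^{h_a}\,\beta^{t-h_a}=\beta^t.\tag{3}$$
Given survival, the remaining capacity $J-h_a$ again has law (2). Hence neither the number of surviving slots nor their noise levels carry information about $h_a$.

**Theorem 2 (Converse).** Suppose that each client holds one record and $\epsilon\le1/10$. Every $\epsilon$-secure parity code has size at least
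$$\frac{mNb}{25d}\ \ge\ \frac{m^db}{25\,d!}.$$

The proof is in Appendix D. It allows any finite abelian group, nonlinear encoders that differ between clients, and unbounded computation.

For fixed $d$, one record per client, and $m^{-O(1)}\le\epsilon\le1/10$, the optimal size is therefore
$$\widetilde\Theta(m^db),$$
where the tilde hides powers of $\log m$. The polynomial-time version attains this bound for every fixed $d\ge3$, and for $d=2$ when $b\ge m$.

*Remark 3.* Without privacy, $Nb+d\log_2(m+1)$ bits suffice, since the parity can hold the table and the histogram. In the regime above, privacy against all coalitions costs a factor $\widetilde\Theta(m)$ over this baseline. The exponent $d$ cannot be avoided when the rule is arbitrary and private.

## V. Perfect Security with Correlated Keys

We now turn to the NIMPC model of [7]. There are $n=m$ clients, each holding one letter, and there is no aggregation channel. A trusted dealer who knows $f$ samples a message $M_0$ for the server and a key $(M_j(x))_{x\in[d]}$ for each client $j$. A client holding letter $x$ sends $M_j(x)$.

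A coalition consists of the server and any set $T\subseteq[n]$. It sees all transmitted messages and the keys of $T$. The protocol is *fully robust* if the law of this view depends only on $T$ and the residual $v\mapsto f(h+v)$, where $h$ is the histogram outside $T$.

**Theorem 3.** Every symmetric function $[d]^n\to\mathbb F_2^b$ has a fully robust NIMPC protocol with perfect correctness and perfect privacy in which each message has
$$O\big(dn^5(Wb+\log n)\big)$$
bits. If correctness and privacy errors of $\epsilon$ are allowed, either size in Theorem 1 suffices. Each key is $d$ times as long as a message.

The proof is in Appendix E. In the perfect protocol, a client forces a bivariate polynomial of bounded degree to vanish on either a vertical or a horizontal line. Too many lines in either direction force the polynomial to be zero, which hides both counts at once.

**Table II: Bits per party for fully robust NIMPC of symmetric Boolean functions**

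| Protocol | Message size |
|---|---|
| Beimel et al. [7] | $2^{O(n)}$ |
| Benhamouda, Krawczyk and Rabin [8] | $n^{O(\log n)}$ |
| Theorem 3, perfect security | $O(n^5\log n)$ |
| Theorem 3, error $\epsilon$, polynomial time | $O(n^3\log^4(n/\epsilon))$ |
| Theorem 3, error $\epsilon$, unrestricted time | $O(n^2\log^3(n/\epsilon))$ |

## VI. Conclusion

Adding privately generated parities can evaluate any private symmetric rule, with every partial sum revealing only its residual up to a small statistical error. For a fixed alphabet and one record per client, we have determined the necessary size up to logarithmic factors. With a trusted dealer, polynomial size is compatible with perfect security against every coalition.

Two questions remain. The first is whether a public rule admits a polynomial-size code that reveals only that rule's residual, with neither a dealer nor a non-colluding owner. The second is which structured rules on large alphabets admit codes much smaller than their tables.

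## Appendix A: Proof of Lemma 1

The vector $(c_a)$ is uniform. Condition on it, which also fixes the shifts. The equations (1) involve disjoint sets of $d$ cells. Each set holds an independent uniform additive sharing of $f(u)$, and all remaining cells are independent and uniform.

Passing to $\mathcal K(h)$ deletes the arrays $K_{a,i}$ with $i<h_a$. If $u_a<h_a$ for some $a$, then a share of $f(u)$ is deleted, and its remaining shares are jointly uniform. Otherwise $u=h+v$ for some $v\in\Delta(m-t)$, and all its shares remain.

Since $\lambda_a(h+v)+\rho_a=\lambda_a(v)+c_a$, the arrays $K'_{a,i}$ are uniform subject to exactly the equations
$$\sum_aK'_{a,v_a}[\lambda_a(v)+c_a]=f(h+v),\qquad v\in\Delta(m-t).$$
This description uses only $t$ and the residual. For $t=m$, take $v=0$. ∎

## Appendix B: Proof of Lemma 2

**Version (a).** Let $q$ be the least power of two with $q\ge1+2/\delta$. A uniform square matrix over $\mathbb F_q$ is singular with probability at most $\sum_{i\ge1}q^{-i}\le\delta/2$.

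Put $\kappa=\lceil k/\log_2q\rceil$, and let $\mathbb B$ be the space of $(\tau+1+\kappa)\times(\tau+1)$ matrices over $\mathbb F_q$. Its binary dimension is as claimed. Call the first $\tau+1$ rows the upper block and the other rows the lower block.

The matrix $\iota(y)$ holds $y$, written as $\kappa$ field elements, in the first column of the lower block. It is zero elsewhere. A token is $gv^{\mathsf T}$ for independent uniform vectors $g$ and $v$. Hence $Z_i=GV$ for independent uniform matrices with inner dimension $i$.

The decoder checks that the upper block has rank $\tau$ and has a kernel vector $z$ with $z_1=1$. If so, it returns the lower block times $z$. Otherwise it returns $\bot$. We verify the four properties.

1. With probability at least $1-\delta$, the first $\tau$ rows of $G$ and the last $\tau$ columns of $V$ both form invertible matrices. The upper block then has kernel $\ker V$, which is spanned by a vector $z$ with $z_1=1$. The lower block times $z$ equals $y$.
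2. With fewer than $\tau$ tokens, the upper block has rank less than $\tau$.
3. A uniform upper block has rank $\tau+1$ with probability at least $1-\delta/2$.
4. With $\tau+1$ tokens, $V$ is invertible with probability at least $1-\delta/2$. Given such a $V$, the product $GV$ is uniform.

**Version (b).** Put
$$\eta=\frac\delta2,\qquad Q=\Big\lceil\frac{8(\tau+1)^22^k}{\eta^3}\Big\rceil,\qquad B=\sum_{i\le\tau}\binom Qi,\qquad L=\Big\lceil\log_2\frac{2^kB}\eta\Big\rceil .$$
Since $B\le(Q+1)^\tau$, the space $\mathbb B=\mathbb F_2^L$ has the claimed dimension. Choose a uniform linear map $\iota$ and an independent uniform $L\times Q$ binary matrix $A$. A token is a uniformly chosen column of $A$. Among at most $\tau+1$ tokens, a column index repeats with probability at most $(\tau+1)^2/(2Q)\le\eta/16$.

On input $s$, the decoder lists the pairs $(y,w)$ such that $s=\iota(y)+Aw$ and $w$ has Hamming weight at most $\tau$. It returns $y$ if there is exactly one pair and its weight is exactly $\tau$. Otherwise it returns $\bot$.

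Property 2 is immediate. Property 3 holds because at most $2^kB\le\eta2^L$ inputs have a nonempty list.

For property 1, fix the true pair. Each other pair collides with it with probability $2^{-L}$ over $(\iota,A)$. By linearity, the existence of a collision does not depend on $y$. The expected error is therefore at most $\eta+\eta/16$.

For property 4, we use the leftover hash lemma [14] in the following form. If $w$ is uniform on a set of $M$ vectors, then the distance of $Aw$ from uniform, averaged over $A$, is at most $\frac12\sqrt{2^L/M}$.

Given distinct indices, we have $M=\binom Q{\tau+1}$. Since $Q\ge3\tau$, we also have $B\le2\binom Q\tau$. Thus
$$M\ge\frac{BQ}{4(\tau+1)},\qquad \frac{2^L}M\le\frac{8(\tau+1)2^k}{\eta Q}\le\eta^2 .$$
The expected distance is at most $\eta/2+\eta/16$.

The two expected errors sum to less than $\delta$. Hence some fixed choice of $(\iota,A)$ satisfies both properties 1 and 4. ∎

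## Appendix C: Proof of Theorem 1

**Privacy.** If $0\notin\mathcal H$, then $S_{\mathcal H}$ is a sum of independent record encodings, $h_a$ of them for each letter $a$. Its law depends only on $h$.

Suppose that $0\in\mathcal H$. The header of $S_{\mathcal H}$ is $(c_a)$. Define an *ideal sum* with this header, in which each slot of letter $a$ is generated independently as follows:

- With probability $1-\beta^t$, output a uniform element.
- Otherwise draw $I$ from (2). Output $\iota(K'_{a,I})+Z_{\tau-I}$ if $I\le\tau$, and a uniform element if $I>\tau$.

This procedure uses only $t$ and $\mathcal K(h)$. By Lemma 1, the law of the ideal sum depends only on $\mathcal H$ and the residual.

Condition on all shifts and arrays, so that the real slots are independent. Fix a slot of letter $a$. Call it *alive* if $J\ge h_a$ and no record in $\mathcal H$ erases it. For $i\ge0$,
$$\Pr(\text{alive},\ J-h_a=i)=\beta^{t-h_a}\,p\beta^{h_a+i}=\beta^t\,p\beta^i .$$
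We can therefore generate the ideal slot from the same $J$ and erasure indicators. We take its second branch exactly when the real slot is alive, with $I=J-h_a$.

The event $J>\tau$ has probability at most $\delta$. Given $J\le\tau$ and the erasure indicators, there are three cases.

- If an erasure occurs, both slots are uniform.
- If the slot is alive, it holds $\iota(K_{a,J})$ plus $\tau-J+h_a=\tau-I$ independent tokens. This is the ideal law.
- If there is no erasure and $J<h_a$, the real slot contains at least $\tau+1$ tokens. It is within $\delta$ of uniform, because adding independent terms cannot increase the distance from uniform. The ideal slot is uniform.

Each real slot is thus within $2\delta$ of its ideal version. Summing over slots and averaging over the shifts and arrays, the real and ideal sums are within distance $2dR\delta=\epsilon/3$.

**Correctness.** Take $\mathcal H=\{0,\dots,n\}$ and consider the ideal sum. A slot takes the second branch with $I=0$ with probability
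$$p\beta^m\ge\frac1{e(m+1)}.$$
The probability that some letter has no such slot is at most $d\exp(-R/(e(m+1)))\le\epsilon/2$.

By Lemma 2, except with probability $dR\delta=\epsilon/6$, every such slot decodes to $K'_{a,0}$ and every other slot decodes to $\bot$. The output is then $f(h)$, by Lemma 1. For the real sum, the total error is at most $\epsilon/3+\epsilon/2+\epsilon/6=\epsilon$.

**Size and time.** The size is $d\log_2|\Gamma|+dR\dim\mathbb B$. We have $k\le Wb$, both $R$ and $\tau$ are $O(m\Lambda)$, and $\log(\tau/\delta)=O(\Lambda)$. Substituting into Lemma 2 gives the two bounds.

Version (a) uses only sampling, table operations and Gaussian elimination. Since $m,d\le N$ and $W\le2N^2$, its running time is polynomial as stated. ∎

## Appendix D: Proof of Theorem 2

Let every client hold letter $1$, and let $f$ be uniformly random. Write $F_i$ for the restriction of $f$ to $\{u:u_1=i\}$, and let $s_i$ be its length in bits. For $B\subseteq[m]$, put $Y_B=S_{B\cup\{0\}}$. Define
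$$G_i(t)=\binom mt^{-1}\sum_{|B|=t}H(Y_B\mid F_i,\dots,F_m),\qquad g_i(t)=G_i(t+1)-G_i(t).$$

**Step 1: Concavity.** For independent group-valued variables $X,Y,Z$, data processing gives $I(Z;X+Y+Z)\le I(Z;X+Z)$. Hence [13]
$$0\le H(X+Y+Z)-H(X+Y)\le H(X+Z)-H(X).$$
The encodings remain independent after conditioning on $F_i,\dots,F_m$. Averaging over sets of clients shows that $g_i(t)$ is nonnegative and nonincreasing for $0\le t\le m-1$.

**Step 2: Each layer disappears in one step.** For $0\le i\le m-1$, let
$$I_i(t)=G_{i+1}(t)-G_i(t).$$
This is the average of $I(F_i;Y_B\mid F_{i+1},\dots,F_m)$ over sets of size $t$. Let $H_2$ denote binary entropy.

Suppose that $|B|=i$. Any entry of $F_i$ can be recovered from $Y_B$ with error at most $\epsilon$, by encoding suitable letters for the other clients. Fano's inequality, applied to each bit, gives
$$I_i(i)\ge(1-H_2(\epsilon))s_i .$$

Suppose instead that $|B|=i+1$. The residual then depends only on $F_{i+1},\dots,F_m$. Consider a bit of $F_i$, given these layers, the earlier bits of $F_i$, and $Y_B$. By privacy, it cannot be guessed with probability above $1/2+\epsilon$. Since $H_2(x)\ge2\min\{x,1-x\}$, its conditional entropy is at least $1-2\epsilon$. The chain rule gives
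$$I_i(i+1)\le2\epsilon s_i .$$

For $\epsilon\le1/10$, we have $1-H_2(\epsilon)-2\epsilon\ge0.33$. Therefore
$$g_i(i)=g_{i+1}(i)+I_i(i)-I_i(i+1)\ \ge\ g_{i+1}(i)+0.33\,s_i .\tag{4}$$

**Step 3: Accumulation.** By Step 1, $g_{i+1}(i)\ge g_{i+1}(i+1)$ for $i\le m-2$, and $g_m(m-1)\ge0$. Iterating (4) yields
$$g_i(i)\ge0.33\sum_{r=i}^{m-1}s_r=0.33\,b(N_i-1),\qquad N_i=\binom{m-i+d-1}{d-1}.$$
A second use of Step 1 gives
$$\log_2|\mathbb A|\ge G_i(i+1)\ge(i+1)g_i(i)\ge0.33\,(i+1)\,b\,(N_i-1).$$

Take $i=\lfloor m/(2d)\rfloor$. Then $i+1\ge m/(2d)$, and
$$\frac{N_i}N=\prod_{r=1}^{d-1}\Big(1-\frac i{m+r}\Big)\ge\frac12 .$$
Also $N_i\ge2$, so $N_i-1\ge N/4$. The size is at least $0.33\,mNb/(8d)\ge mNb/(25d)$. The second bound follows from $N\ge m^{d-1}/(d-1)!$. ∎

## Appendix E: Proof of Theorem 3

We use a standard masking fact. Let $U_0,\dots,U_n$ be uniform group elements subject to $\sum_jU_j=0$, and suppose that party $j$ adds $U_j$ to its message. Given the masks of $T$, the other masked messages are uniform subject to their sum. They therefore reveal only the sum of the corresponding unmasked messages.

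For the statistical claim, the dealer sets $M_0=E_0(f)+U_0$ and $M_j(x)=E_j(x)+U_j$, sampling all encodings independently. Theorem 1 and the masking fact give the result. We now construct the perfect protocol.

**Step 1: A gadget for one field element.** Let $q$ be the least power of two exceeding $2n$. A gadget has a public letter $a$, a secret index $i\in\{0,\dots,n\}$, and a secret payload $y\in\mathbb F_q$.

It describes a homogeneous linear system. The unknowns are a scalar $\xi$ and a polynomial $P(X,Y)$ of degree at most $n$ in each variable. The dealer independently draws two uniform sequences $(\alpha_1,\dots,\alpha_{2n})$ and $(\gamma_1,\dots,\gamma_{2n})$, each consisting of distinct nonzero field elements.

- Client $j$ has the equation $P(\alpha_j,Y)\equiv0$ if its letter is $a$. Otherwise it has $P(X,\gamma_j)\equiv0$.
- The dealer has $P(\alpha_{n+s},Y)\equiv0$ for $1\le s\le n-i$, and $P(X,\gamma_{n+s})\equiv0$ for $1\le s\le i$. It also has $\xi=yP(0,0)$.

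Each polynomial identity consists of $n+1$ scalar equations. Let $C_j(x)$ and $C_0$ be the coefficient matrices. Their dimensions do not depend on the inputs or on $i$. Stacked together, they have $2n(n+1)+1$ rows and $(n+1)^2+1$ columns.

The dealer draws a uniform invertible matrix $D=[D_0\mid D_1\mid\dots\mid D_n]$, with column blocks matching these row blocks. With fresh zero-sum masks, it sets
$$M_0=D_0C_0+U_0,\qquad M_j(x)=D_jC_j(x)+U_j .$$
Each message has $O(n^4\log n)$ bits. The kernel of the sum of all messages is exactly the solution space of the whole system.

**Step 2: Solutions of the honest equations.** Suppose that the $t$ clients outside $T$ have histogram $h$, and put $v=i-h_a$. Their equations, together with the dealer's, say that $\xi=yP(0,0)$ and that $\Pi_1(X)\Pi_2(Y)$ divides $P$. Here $\Pi_1$ and $\Pi_2$ are monic, each has distinct nonzero roots, and
$$\deg\Pi_1=n-v,\qquad\deg\Pi_2=t+v .$$
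The solution space is nonzero exactly when
$$0\le v\le n-t.\tag{5}$$
In particular, for $t=n$ it is nonzero exactly when $i=h_a$. It is then one-dimensional, and every nonzero solution gives $y=\xi/P(0,0)$.

**Step 3: Privacy of a gadget.** Give the coalition $(\alpha_j,\gamma_j,D_j,U_j)_{j\in T}$, which determines its keys. By the masking fact, the rest of its view reduces to $D_*C_*$. Here $C_*$ stacks the equations of the dealer and the honest clients, and $D_*$ consists of the matching column blocks.

Two matrices with equal dimensions and equal kernels differ by an invertible left factor. Given $(D_j)_{j\in T}$, the law of $D_*$ is invariant under invertible right factors. Hence the conditional law of $D_*C_*$ depends on $C_*$ only through its kernel.

If (5) fails, this kernel is zero. If (5) holds, the kernel is determined by $y$ and the root sets of $\Pi_1$ and $\Pi_2$. Given the coalition's points, these are independent uniform subsets of
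$$\mathbb F_q^*\setminus\{\alpha_j:j\in T\}\quad\text{and}\quad\mathbb F_q^*\setminus\{\gamma_j:j\in T\},$$
of sizes $n-v$ and $t+v$.

For fixed $T$ and $a$, the gadget's view therefore has one fixed law when (5) fails. When (5) holds, its law depends only on $(v,y)$.

**Step 4: The protocol.** The dealer samples the shifts and arrays of Section III-A. For each $a\in[d]$ and $i\in\{0,\dots,n\}$, it forms a slot of $\lceil k/\log_2q\rceil$ independent gadgets with parameters $(a,i)$. Their payloads together spell $K_{a,i}$. It places the $n+1$ slots of each letter in an independent, secret, uniformly random order. The messages also contain the headers of Section III-C, with zero-sum masks.

From all the messages, the server obtains $(c_a)$. For each letter, exactly one slot has nonzero kernels, and that slot yields $K'_{a,0}$. Lemma 1 gives the output without error.

To simulate a coalition's view, first sample $\mathcal K(h)$ from the residual, using Lemma 1. The values $(c_a)$ determine the law of the masked headers. Since $0\le h_a\le t$, each value $v=0,\dots,n-t$ occurs in exactly one slot of letter $a$, and that slot has payload $K'_{a,v}$. The other $t$ slots violate (5). Generate all these slots by Step 3 and order them uniformly at random. The result has exactly the law of the real view.

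There are $d(n+1)\lceil k/\log_2q\rceil$ gadgets, and $k\le Wb$. Each message therefore has $O(dn^5(Wb+\log n))$ bits. ∎
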